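# Torsion and Condition-Free Newton Methods on Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many problems of linear algebra ask for a critical point of a cost $\langle A,gN\rangle$ on a Lie group, where $N$ is fixed and $A$ is the data. The region in which Newton's method reduces the error usually shrinks as the critical point approaches degeneracy. Call a connection, chosen independently of $A$, *uniform* if its exact Newton step contracts the error by a fixed factor within a fixed distance of every non-degenerate critical point. For polar problems, which include complete eigenvalue and singular value decompositions, the iterates of the Cartan-Schouten $(+)$ connection are shown not to depend on the eigenvalues at all. This connection is therefore uniform. For compact connected groups, once redundant data are discarded, a uniform connection exists only for polar problems, and a torsion free one only when the orbit of $N$ is a product of spheres. Torsion is also proved necessary for a class of non-compact groups that includes every complex simple group of rank at least two acting on its Lie algebra.

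## 1. Introduction

A standard way to compute a matrix decomposition is to optimize a linear function over the orbit of a Lie group (Brockett, 1991; Helmke and Moore, 1994). Newton methods for such problems have been derived from Riemannian metrics (Smith, 1994; Edelman et al., 1998), from invariant vector fields (Mahony, 1996; Owren and Welfert, 2000) and from general parametrizations (Manton, 2015). Mahony and Manton (2002) related the group-based methods to the three Cartan-Schouten connections $(-)$, $(0)$ and $(+)$, and proved local quadratic convergence for each. They asked which local coordinates are best and suggested that torsion might sometimes help. For the eigenvalue problem they compared $(0)$ with $(-)$ and favoured the torsion free connection $(0)$.

The order of convergence says nothing about the size of the region in which it is observed. The usual estimates of that region involve a condition number (Dedieu et al., 2003). For eigenvectors they deteriorate as two eigenvalues approach one another (Armentano et al., 2018; Ogita and Aishima, 2018), and recent refinement algorithms treat clusters separately (Khouja et al., 2021; Terao, 2026). To my knowledge, it has not been determined whether a choice of geometry can remove this dependence.

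In this paper the question is settled for linear costs on all orbits of compact connected groups, and for a large class of non-compact groups. The results are as follows.

1. For a polar problem the $(+)$ iteration is independent of the eigenvalues. Its radius of quadratic convergence is the same at all non-degenerate critical points (Theorem 3.2).
2. For the symmetric pairs of Section 4, with $N$ regular and a factor of rank at least two, no torsion free connection is uniform (Theorem 4.4). This excludes the Newton method of every Riemannian metric and every coordinate system chosen independently of the data. In the compact case it holds even if uniformity is required only at global minima.
3. For a compact connected group, after redundant data are discarded, a uniform method exists exactly when the problem is polar. A torsion free one exists exactly when the orbit is a product of spheres (Theorem 5.1).
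4. For the complete eigenvalue problem on $SL(n,\mathbb C)$, $n\geqslant3$, the $(+)$ method is the only invariant uniform method, up to the choice of $N$ (Theorem 6.2).

All results concern exact arithmetic. The linear system that defines a step can still be ill-conditioned, and no claim is made about rounding errors.

The first result rests on the invariance of Newton's method under linear changes of the residual (Deuflhard and Heindl, 1979). For symmetric matrices the $(+)$ step turns out to be the step of Method III of Friedland et al. (1987) for the *inverse* eigenvalue problem, applied to the polynomials in $A$. Chu (1992) interpreted that method geometrically. The main work here lies in the converse results 2–4.

Section 2 defines uniformity and Section 3 treats the $(+)$ connection. Section 4 proves that torsion is necessary, and Section 5 gives the classification for compact groups. Section 6 works out the matrix cases.

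## 2. The Newton iteration on an orbit

This section fixes notation and derives the one consequence of uniformity on which the converse results depend.

Let a connected Lie group $G$, with Lie algebra $\mathfrak g$, act linearly on a finite dimensional real space $V$ and preserve a non-degenerate symmetric bilinear form $\langle\cdot,\cdot\rangle$. Fix $N\in V$ and put
$$T=\mathfrak gN,\qquad \mathfrak n=T^\perp .$$
Assume that $V=T\oplus\mathfrak n$, which is automatic if the form is definite. Note that $N\in\mathfrak n$.

Let $G_N$ be the identity component of the stabilizer of $N$. It preserves $T$ and $\mathfrak n$. Choose a complement $\mathfrak m$ to its Lie algebra $\mathfrak g_N$, and put $m=\dim\mathfrak m$. Every $h$ near the identity $e$ factors smoothly as $\exp(E)k$ with $E\in\mathfrak m$ and $k\in G_N$.

The cost is $f_A(g)=\langle A,gN\rangle$. Fix the present estimate $g$ and write $B=g^{-1}A$. For a connection $\nabla$ on $G$, let $\omega(Z,Y)\in\mathfrak g$ represent the value at $g$ of $\nabla_ZY$, for left invariant fields $Z,Y$. The differential and Hessian of $f_A$ at $g$ are
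$$d_B(Y)=\langle B,YN\rangle,\qquad H_B(Z,Y)=\langle B,\,ZYN-\omega(Z,Y)N\rangle. \tag{1}$$
The cost is constant on cosets of $G_N$, so the Newton step is sought in $\mathfrak m$:
$$H_B(Z,Y)=-d_B(Y)\quad\text{for all }Y\in\mathfrak m,\qquad Z\in\mathfrak m. \tag{2}$$
The connections $(-)$, $(0)$, $(+)$ have $\omega(Z,Y)=c[Z,Y]$ with $c=0,\frac12,1$ respectively.

The point $g\exp(E)$ is critical exactly when $B=\exp(E)\lambda$ with $\lambda\in\mathfrak n$. In the eigenvalue problem $\lambda$ is the diagonal matrix of eigenvalues, and $E$ is the error of $g$. For $\lambda\in\mathfrak n$ the form
$$H_\lambda(Z,Y)=-\langle Z\lambda,YN\rangle \tag{3}$$
is symmetric and independent of $\omega$. Call $\lambda$ *non-degenerate* if $H_\lambda$ is non-degenerate on $\mathfrak m$. This holds for $\lambda=N$, and hence on a dense open subset of $\mathfrak n$.

By a *Newton method* at $g$ we mean any family of bilinear forms $H_B$ on $\mathfrak m$ that is linear in $B$ and satisfies Eq. (3) on $\mathfrak n$. These are exactly the families (1). A method is *symmetric* if every $H_B$ is symmetric. Any connection on $G$, or on the orbit $\mathcal O=GN$, gives a Newton method. Torsion free connections and local coordinate systems give symmetric ones.

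For fixed $\lambda$ and $B=\exp(E)\lambda$ one has
$$d_B=-H_\lambda(E,\cdot)+O(|E|^2). \tag{4}$$
If $\lambda$ is non-degenerate, it follows that $Z=E+O(|E|^2)$, with a constant depending on $\lambda$.

DEFINITION 2.1. Let $\Lambda\subset\mathfrak n$ be a $G_N$-invariant set of non-degenerate elements. A Newton method is *uniform on $\Lambda$* if there are a Euclidean norm on $\mathfrak m$ and constants $r>0$, $0\leqslant\theta<1$ with the following property. For all $\lambda\in\Lambda$ and $E\in\mathfrak m$ with $|E|<r$, Eq. (2) for $B=\exp(E)\lambda$ has a solution satisfying
$$|Z-E|\leqslant\theta|E|. \tag{5}$$
The method is *uniform* if this holds for the set of all non-degenerate elements.

REMARK 2.2. An update along any smooth retraction leaves the error $E-Z+O(|E|^2+|Z|^2)$. Uniformity therefore follows from any local contraction estimate, independent of $A$, in which the steps are bounded by a fixed multiple of the error.

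Under the identification $Z\mapsto ZN$, the charts $E\mapsto\exp(E)N$ of two groups with the same orbit agree to first order. Hence the existence of a uniform method, or of a symmetric uniform method, depends only on $\mathcal O\subset V$. □

By compactness, a solution satisfying Eq. (5) also exists for each $\lambda$ in the closure $\overline\Lambda$. The next lemma shows that a uniform Hessian must be singular whenever a manifold of critical points passes close to $g$.

LEMMA 2.3. *Consider a method that is uniform on $\Lambda$. Put $\eta=(1-\theta)/5$ and let $0<\rho<r/2$. Let $K\subset\mathfrak m$ be a subspace and $B\in V$. Suppose that for each $Y\in K$ with $|Y|\in\{0,\rho\}$ there is $E_Y\in\mathfrak m$ such that*
$$|E_Y-Y|\leqslant\eta\rho,\qquad \exp(-E_Y)B\in\overline\Lambda .$$
*Then Eq. (2) is solvable and $\dim\ker H_B\geqslant\dim K$.*

*Proof.* Let $Z_Y$ be a solution satisfying Eq. (5) with $E=E_Y$. Then $|Z_0|\leqslant2\eta\rho$, and $|Z_Y-Y|\leqslant(\theta+2\eta)\rho$ when $|Y|=\rho$. Thus $Z_Y-Z_0\in\ker H_B$ is at distance less than $\rho$ from $Y$. No non-zero vector of $K$ can therefore be orthogonal to $\ker H_B$. □

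## 3. The (+) connection on a polar problem

In this section the $(+)$ step is computed for problems satisfying
$$\langle\mathfrak g\mathfrak n,\mathfrak n\rangle=0. \tag{6}$$
Such a problem is called *polar*. For an orthogonal action of a compact group, Eq. (6) says that the representation is polar in the sense of Dadok (1985) and that $\mathcal O$ has maximal dimension.

ALGORITHM 3.1 (Newton iteration for the $(+)$ connection).

*Given $g_k$, set $B=g_k^{-1}A$.*

*Find $Z\in\mathfrak m$ such that $\langle YB,\,N+ZN\rangle=0$ for all $Y\in\mathfrak m$.*

*Set $g_{k+1}=g_k\exp(Z)$ and repeat.* □

The equation for $Z$ is Eq. (2), since $\omega(Z,Y)=[Z,Y]$ gives $H_B(Z,Y)=-\langle YB,ZN\rangle$.

THEOREM 3.2. *Let the problem be polar, and let $B=h\lambda$ with $h\in G$ and $\lambda\in\mathfrak n$ non-degenerate. The $(+)$ Hessian is non-degenerate exactly when*
$$\mathfrak m\cap\mathrm{Ad}_h\mathfrak g_N=0,\qquad T\cap h\mathfrak n=0, \tag{7}$$
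*and the step is then determined by*
$$N+ZN\in h\mathfrak n. \tag{8}$$
*Consequently, for $A=x\lambda$ with $x\in G$, the iterates from any starting point are independent of $\lambda$. The method is uniform, and it converges quadratically with a radius and a constant independent of $A$.*

*Proof.* An element of $\mathfrak g_N$ maps $\mathfrak n$ into $\mathfrak n$, and by Eq. (6) also into $T$. Hence $\mathfrak g_N\mathfrak n=0$. Non-degeneracy of $\lambda$ and Eq. (6) give $\mathfrak g\lambda=T$.

If the first condition in (7) fails, some non-zero $Y\in\mathfrak m$ has $YB=0$, and the Hessian is degenerate. If it holds, then $\mathfrak mB=\mathfrak gB=hT$, and the Newton equation is Eq. (8). This has a unique solution exactly when the second condition holds.

Neither (7) nor (8) involves $\lambda$. For $h=\exp(E)$ we may therefore compute the step with $\lambda=N$, obtaining $Z=E+O(|E|^2)$. Then $\exp(-Z)\exp(E)=\exp(E')k$ with $k\in G_N$ and $E'=O(|E|^2)$. Since $k$ fixes $\lambda$, the new error is $E'$. No constant in these estimates depends on $A$. □

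## 4. Symmetric pairs and the necessity of torsion

This section treats the problems that generalize the eigenvalue decomposition, on compact and non-compact groups alike. Uniformity is first shown to force exact independence of the real eigenvalues. For a symmetric method this would make the critical value a rational function of the data, which the Weyl group rules out.

Let $\mathfrak l$ be a semisimple Lie algebra over $\mathbb F=\mathbb R$ or $\mathbb C$ with an involution $\sigma$. Let $\mathfrak g$ and $V$ be the $+1$ and $-1$ eigenspaces, and let $G$ act on $V$ with derivative $Xv=[X,v]$. The form is the real part of the Killing form. When $\mathbb F=\mathbb C$, Newton methods are still only required to be real multilinear, and $m$ is a real dimension.

Fix a maximal abelian subspace $\mathfrak a\subset V$, and assume that $\mathrm{ad}\,\mathfrak a$ is diagonalizable over $\mathbb F$. Examples are all Cartan decompositions, for which $G$ may be taken compact, and all complex symmetric pairs. Taking $\mathfrak l=\mathfrak g\oplus\mathfrak g$ gives the adjoint action of any complex or split real semisimple group.

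The following facts are standard (Kostant and Rallis, 1971; Helgason, 1978).

- The non-zero weights $\alpha$ of $\mathfrak a$ on $\mathfrak l$ form a root system, possibly non-reduced, and $\sigma\mathfrak l_\alpha=\mathfrak l_{-\alpha}$. The form is positive definite on the space $\mathfrak a_{\mathbb R}$ where all roots are real.
- Each element of the Weyl group $W$ is induced by an element of $G$ if $\mathbb F=\mathbb C$, and of the connected complexified group if $\mathbb F=\mathbb R$.
- The irreducible components of the root system correspond to the minimal $\sigma$-stable ideals that meet $V$ non-trivially. These ideals are called *factors*, and the *rank* of a factor is that of its root system.

Put $\mathfrak m_\alpha=(1+\sigma)\mathfrak l_\alpha=\mathfrak m_{-\alpha}$. The algebra $\mathfrak g$ is the orthogonal sum of these spaces and the centralizer of $\mathfrak a$. Write $\alpha\parallel\beta$ for proportional roots. If $\alpha\nparallel\beta$, then $[\mathfrak m_\alpha,\mathfrak m_\beta]\subset\mathfrak m_{\alpha+\beta}+\mathfrak m_{\alpha-\beta}$.

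Take $N\in\mathfrak a_{\mathbb R}$ and let $\mathfrak m$ be the sum of the $\mathfrak m_\alpha$ with $\alpha(N)\neq0$. For $\lambda\in\mathfrak a_{\mathbb R}$, Eq. (3) becomes
$$H_\lambda(Z,Y)=\alpha(\lambda)\alpha(N)\langle Z,Y\rangle,\qquad Z\in\mathfrak m_\alpha,\ Y\in\mathfrak g. \tag{9}$$
Call $N$ *regular* if no root vanishes on it. In that case $\mathfrak n=\mathfrak a$ and the problem is polar.

For an open Weyl chamber $\mathcal C\subset\mathfrak a_{\mathbb R}$, *uniform on $\mathcal C$* means uniform on $G_N\mathcal C$. For a Cartan decomposition with $-N\in\overline{\mathcal C}$, this is a requirement at global minima only.

LEMMA 4.1. *Let $\alpha$ be a root of a factor of rank at least two. Then $\mathfrak m_\alpha$ is spanned by the $\mathfrak m_\alpha$-components of brackets $[X_1,X_2]$, where $X_1\in\mathfrak m_\beta$, $X_2\in\mathfrak m_\gamma$, $\beta+\gamma=\alpha$ and $\beta,\gamma\nparallel\alpha$. The other component of such a bracket lies in $\mathfrak m_{\beta-\gamma}$, and $\beta-\gamma\nparallel\alpha$.*

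*Proof.* Within the factor, let $\mathfrak u$ be the sum of the $\mathfrak l_\beta$ with $\beta\nparallel\alpha$. The remaining weight spaces form a subalgebra that normalizes $\mathfrak u$. Hence $\mathfrak u+[\mathfrak u,\mathfrak u]$ is a non-zero $\sigma$-stable ideal, and so is the whole factor. Thus $\mathfrak l_\alpha$ is spanned by the spaces $[\mathfrak l_\beta,\mathfrak l_\gamma]$ with $\beta,\gamma$ as stated. Now use
$$[(1+\sigma)X,(1+\sigma)X']=(1+\sigma)[X,X']+(1+\sigma)[X,\sigma X'].\qquad\square$$

LEMMA 4.2. *Let $\lambda\in\mathfrak a_{\mathbb R}$. If a real polynomial $P$ on $V$ vanishes at $h\lambda$ for all $h$ near $e$, then it vanishes at $hw\lambda$ for all $h\in G$ and $w\in W$. The same holds with $G$ and $W$ replaced by the groups of one factor.*

*Proof.* The function $h\mapsto P(h\lambda)$ is real analytic, so it vanishes on $G$. If $\mathbb F=\mathbb R$, its holomorphic extension vanishes on the connected complexified group. In either case it vanishes on a group containing representatives of $W$. □

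For $h$ near $e$, let $Z(h)$ denote the Newton step for $B=hN$. It is analytic in $h$, and $Z(\exp E)=E+O(|E|^2)$.

PROPOSITION 4.3. *Suppose a Newton method is uniform on a chamber $\mathcal C$.*

*(i) For $\lambda\in\overline{\mathcal C}$, $w\in W$ and $h\in G$, the augmented matrix of Eq. (2) at $B=hw\lambda$ has rank at most $\operatorname{rank}H_\lambda$.*

*(ii) If $N$ is regular, then for $h$ near $e$,*
$$H_{h\lambda}(Z(h),\cdot)=-d_{h\lambda}\qquad\text{for all }\lambda\in\mathfrak a_{\mathbb R}. \tag{10}$$

*Proof.* (i) By Eq. (9), the space $K=\ker H_\lambda$ commutes with $\lambda$. Fix a small $\rho$. For $Y\in K$ with $|Y|\leqslant\rho$, write $h\exp(Y)=\exp(E_Y)k_Y$ with $k_Y\in G_N$. Then $\exp(-E_Y)h\lambda=k_Y\lambda$, and $E_Y\to Y$ uniformly as $h\to e$. Lemma 2.3 gives the rank bound at $h\lambda$ for $h$ near $e$. Apply Lemma 4.2 to the minors.

(ii) Choose one root $\alpha$ for each root hyperplane, and let $m_\alpha$ be the real dimension of $\sum_{\beta\parallel\alpha}\mathfrak m_\beta$. The polynomial $\Delta=\prod\alpha^{m_\alpha}$ on $\mathfrak a_{\mathbb R}$ has degree $m$.

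Fix $h$. Since $N$ is regular, $\operatorname{rank}H_\lambda$ is $W$-invariant. By (i), the augmented matrix at $h\lambda$ therefore has rank at most $m-m_\alpha$ wherever $\alpha(\lambda)=0$. A determinant vanishes to order at least the corank, so each $m\times m$ minor is divisible by $\Delta$. Each such minor is homogeneous of degree $m$ in $\lambda$, and hence is a constant multiple of $\Delta$.

For $h$ near $e$ the minor $\det H_{h\lambda}$ is non-zero at $\lambda=N$. By Cramer's rule the step equals $Z(h)$ whenever $\Delta(\lambda)\ne0$. Eq. (10) follows by continuity. □

THEOREM 4.4. *Let $N$ be regular. If some factor has rank at least two, then no symmetric Newton method is uniform on any chamber. If every factor has rank one, the $(0)$ connection is uniform.*

*Proof.* If every factor has rank one, the $(0)$ equation splits over the factors. In each factor $\lambda$ is a non-zero scalar multiple of $N$, and the scalar cancels. Uniformity follows.

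Now suppose a symmetric method is uniform on a chamber, and let $G_1$ be the group of a factor of rank at least two. For $h\in G_1$ near $e$ and $\lambda\in\mathfrak a_{\mathbb R}$, put $B=h\lambda$. By Eq. (10), the quadratic model
$$q(Y)=\langle B,N\rangle+d_B(Y)+\tfrac12H_B(Y,Y)$$
is critical at $Z(h)$. Its critical value differs from that of the cost by
$$\chi_\lambda(h)=\langle B,N\rangle+\tfrac12d_B(Z(h))-\langle\lambda,N\rangle .$$
This is linear in $\lambda$. We show that it vanishes identically.

*Step 1: invariance.* If $Z$ and $Z'$ both solve Eq. (2), symmetry gives
$$d_B(Z)=-H_B(Z',Z)=-H_B(Z,Z')=d_B(Z').$$
If $k$ is near $e$ and fixes $\lambda$, this applies to $Z(h)$ and $Z(hk)$. Regarding elements of the Lie algebra $\mathfrak g_1$ of $G_1$ as left invariant fields, we obtain
$$X\chi_\lambda=0\qquad\text{whenever }[X,\lambda]=0. \tag{11}$$

*Step 2: vanishing at $e$.* For $h=\exp(E)$ with $E\in\mathfrak m\cap\mathfrak g_1$, Taylor's formula gives
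$$\langle\lambda,N\rangle=\langle B,\exp(E)N\rangle=q(E)+O(|E|^3).$$
Also $q(E)-q(Z(h))=\frac12H_B(E-Z(h),E-Z(h))=O(|E|^4)$. Together with Eq. (11) for $X\in\mathfrak g_N$, this shows that $\chi_\lambda$ and all its derivatives of order at most two vanish at $e$.

*Step 3: unique continuation.* Let $\mathcal E_j$ be the finite dimensional space spanned by the functions $X_1\cdots X_i\chi_\lambda$, where $0\leqslant i\leqslant j$, $X_1,\dots,X_i\in\mathfrak g_1$ and $\lambda\in\mathfrak a_{\mathbb R}$. We claim that $\mathfrak g_1\mathcal E_2\subset\mathcal E_2$.

Let $X\in\mathfrak m_\alpha$ and $Y\in\mathfrak m_\beta$ with $\alpha\nparallel\beta$. Write $\lambda=\lambda'+\lambda''$ with $\beta(\lambda')=0$ and $\alpha(\lambda'')=0$. By Eq. (11),
$$XY\chi_\lambda=XY\chi_{\lambda''}=[X,Y]\chi_{\lambda''}\in\mathcal E_1. \tag{12}$$
A field from $\mathfrak g_N$ can be commuted to the right, where it annihilates $\chi_\lambda$. Hence such fields preserve $\mathcal E_2$. Moreover, $\mathcal E_2$ is spanned by $\mathcal E_1$ and the functions
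$$u=YY'\chi_\lambda,\qquad Y\in\mathfrak m_\beta,\quad Y'\in\mathfrak m_{\beta'},\quad\beta'\parallel\beta .$$

For $X\in\mathfrak m_\alpha$ with $\alpha\nparallel\beta$, Eq. (12) gives
$$Xu=Y[X,Y']\chi_{\lambda''}+[X,Y]Y'\chi_\lambda .$$
The roots occurring in the two brackets are not proportional to $\beta$, so a second use of Eq. (12) gives $Xu\in\mathcal E_1$.

If instead $\alpha\parallel\beta$, Lemma 4.1 writes $X$ as a sum of terms $[X_1,X_2]+X_3$, with each $X_i$ belonging to a root not proportional to $\beta$. Each $X_iu$ lies in $\mathcal E_1$, so $Xu\in\mathcal E_2$. This proves the claim.

Along any one parameter subgroup, a basis of $\mathcal E_2$ thus satisfies a homogeneous linear differential equation. Its initial value is zero by Step 2. Hence $\chi_\lambda=0$ near $e$.

*Step 4: the contradiction.* Use a real basis of $\mathfrak m$ and let $\operatorname{adj}$ denote the adjugate. Since $\chi_N=0$, the polynomial
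$$P(B)=\det(H_B)\,\langle B-N,N\rangle-\tfrac12\,d_B^{T}\operatorname{adj}(H_B)\,d_B$$
vanishes at $hN$ for $h\in G_1$ near $e$. By Lemma 4.2 it vanishes at $wN$, where $w$ is a reflection of the factor. At that point $d_{wN}=0$, and $\det H_{wN}\ne0$ by Eq. (9). Hence $\langle wN,N\rangle=\langle N,N\rangle$. This is impossible, since $wN\neq N$ and the form is positive definite on $\mathfrak a_{\mathbb R}$. □

REMARK 4.5. Step 3 was suggested by the theorem of Gleason (1957) on functions with constant sum over orthonormal bases. The rank condition plays the role of his hypothesis that the dimension is at least three. His theorem is not used in the proof. □

The next result shows that the amount of torsion matters, and that no connection helps when $N$ is not regular.

PROPOSITION 4.6. *(i) Let $N$ be regular and let some factor have rank at least two. The connection $\omega=c[\cdot,\cdot]$, $c\in\mathbb R$, is uniform on a chamber only if $c=1$.*

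*(ii) Let the root system be irreducible and let $N\ne0$ not be regular. Then no Newton method is uniform. If all roots have the same length, none is uniform on any chamber.*

*Proof.* (i) Subtracting Eq. (10) for the $(+)$ connection from Eq. (10) for the given one yields, for $Y\in\mathfrak m$,
$$H_B^{+}(Z^c-Z^+,Y)=-(1-c)\,d_B([Z^c,Y]).$$
Let $\alpha$ be a root of the factor. Take $Y\in\mathfrak m_\alpha$, $\alpha(\lambda)=0$ and $B=\exp(tE)\lambda$. The left side is $O(t^3)$. If $c\ne1$, Eq. (4) therefore gives $H_\lambda(E,[E,Y])=0$ for every $E\in\mathfrak m$.

By Lemma 4.1, choose $X_1\in\mathfrak m_\beta$, $X_2\in\mathfrak m_\gamma$ and $Y$ with $\beta+\gamma=\alpha$, $\beta\nparallel\alpha$ and $\langle[X_1,X_2],Y\rangle\ne0$. Polarizing in $E$ and using Eq. (9),
$$0=\beta(\lambda)\beta(N)-\gamma(\lambda)\gamma(N)=\beta(\lambda)\alpha(N).$$
This fails for a suitable $\lambda\in\ker\alpha$.

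(ii) Let $\beta$ be a root with $\beta(N)=0$. The $W$-orbit of $\beta$ spans $\mathfrak a_{\mathbb R}^*$, so $\beta=w\alpha$ for some root $\alpha$ with $\alpha(N)\ne0$. Choose a chamber with a wall in $\ker\alpha$. If all roots have the same length, they are all conjugate, and $\alpha$ may be chosen among the walls of any prescribed chamber.

For a generic $\lambda$ in this wall, Eq. (9) shows that $H_\lambda$ is degenerate on $\mathfrak m$ while $H_{w\lambda}$ is not. This contradicts Proposition 4.3(i). □

On a complex group the $(+)$ connection also has good global behaviour. The following argument combines the global Newton method of Smale (1976) with the properness underlying the additive inverse eigenvalue theorem of Friedland (1977).

PROPOSITION 4.7. *Let $\mathbb F=\mathbb C$, let $N$ be regular, and let $A=x\lambda$ with $x\in G$ and $\lambda$ non-degenerate. For almost every initial point, the flow $\dot g=gZ$ of the $(+)$ step exists for all $t\geqslant0$ and converges to a critical point.*

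*Proof.* The orbit $\mathcal O$ of the semisimple element $N$ is a closed complex variety (Kostant and Rallis, 1971). Let $p:\mathcal O\to T$ be the projection along $\mathfrak a$. It is proper. Otherwise an unbounded sequence in $\mathcal O$ with bounded image would, after normalization, accumulate at a non-zero $\mu\in\mathfrak a$ with $\mathrm{ad}\,\mu$ nilpotent.

Put $h=g^{-1}x$ and $X=h^{-1}N\in\mathcal O$. Conditions (7) read $\mathfrak g_X^\perp\cap\mathfrak g_N=0$ and $\mathfrak gX\cap\mathfrak a=0$. They fail on a proper closed subvariety $S$ disjoint from $\mathfrak a$. The second condition says that $dp$ is invertible, so $p$ is a covering over $T\setminus p(S)$.

By Eq. (8), $\dot X+X\in\mathfrak a$. The flow is thus characterized by $p(X(t))=e^{-t}p(X(0))$. The set $p(S)$ omits $0$ and has real codimension at least two. For almost every $X(0)$, the closed segment from $p(X(0))$ to $0$ therefore avoids it. The segment lifts to a smooth path in $\mathcal O$ ending in $\mathfrak a$, and then to a path in $G$ with velocity in $g\mathfrak m$. This path is the trajectory, reparametrized, and its end point is critical. □

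## 5. Classification on compact Lie groups

In this section $G$ is any compact connected group acting orthogonally on $V$. Assume that $\mathcal O$ spans $V$ and that $G$ fixes no non-zero vector. This loses nothing, since the discarded components of $A$ only add a constant to the cost.

THEOREM 5.1. *Under these assumptions:*

*(i) A uniform Newton method exists if and only if the problem is polar. In that case the $(+)$ method is uniform.*

*(ii) A symmetric uniform Newton method exists if and only if $\mathcal O$ is a product of round spheres in mutually orthogonal subspaces.*

No root system is available at the outset, so the critical manifolds required by Lemma 2.3 must be found in another way. They come from the classical fact that a multiple principal curvature is constant along its curvature surfaces (cf. Reckziegel, 1979), in the following form.

LEMMA 5.2. *Let $\Psi$ be a smooth map between manifolds of equal dimension, and let $S=\{\kappa=0\}$ be a hypersurface on which $d\kappa\ne0$. Suppose that $d\Psi$ has corank $l\geqslant2$ on $S$, and that $\det d\Psi$ is a nowhere vanishing smooth multiple of $\kappa^l$. Then $S$ is foliated by $l$-dimensional fibres of $\Psi|_S$, tangent to $\ker d\Psi$.*

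*Proof.* By the constant rank theorem it suffices to show that $\ker d\Psi$ is tangent to $S$. Work in coordinates, and suppose that $v\in\ker d\Psi_x$ is transverse to $S$. Since $l\geqslant2$, the kernel contains a non-zero $u$ tangent to $S$.

Extend $v$ to a section of the kernel over $S$ and differentiate along $u$. This gives $d^2\Psi(u,v)\in\operatorname{im}d\Psi_x$. The map $d^2\Psi(v,\cdot)$ from the kernel to the cokernel is therefore singular. Up to a non-zero factor, its determinant is the coefficient of $t^l$ in $\det d\Psi_{x+tv}$. That coefficient is non-zero by hypothesis. □

LEMMA 5.3. *For a uniform method, let $\Omega=\{B:\det H_B\neq0\}$, and let $\zeta(B)$ be the Newton step at $B\in\Omega$. If $y\in\mathcal O\cap\Omega$, then $\zeta(y)$ solves Eq. (2) for every $B$ in the normal space $\mathfrak n_y=(\mathfrak gy)^\perp$.*

*Proof.* The form $H_N$ is negative definite. For $\lambda\in\mathfrak n$, the pencil $H_\lambda-sH_N$ is therefore singular at distinct real values $s=\kappa_j(\lambda)$, with nullities $l_j$ summing to $m$. On a dense open set of $\lambda$, invariant under translation by multiples of $N$, the $l_j$ are locally constant and the $\kappa_j$ are smooth. Fix such a $\lambda$ and put $\lambda_j=\lambda-\kappa_j(\lambda)N$.

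Define $\Psi(E,\mu)=\exp(E)\mu$ for small $E\in\mathfrak m$ and $\mu\in\mathfrak n$. Its derivative at $(0,\mu)$ is $(Y,\mu')\mapsto Y\mu+\mu'$. By Eq. (3) and translation by $\exp(E)$, the corank of $d\Psi$ is the nullity of $H_\mu$, and $\det d\Psi$ is a nowhere vanishing multiple of
$$\det H_\mu=\det H_N\prod_j\kappa_j(\mu)^{l_j}.$$
Also $d\kappa_j(N)=1$. If $l_j\geqslant2$, Lemma 5.2 thus applies near $(0,\lambda_j)$.

The tangent space of the fibre through $(0,\lambda_j)$ projects isomorphically onto $K=\ker H_{\lambda_j}$. For small $\rho$, the projection of this fibre to $\mathfrak m$ passes within $\eta\rho/2$ of each $Y\in K$ with $|Y|\leqslant\rho$. For small $E$, the projection of the fibre through $(E,\lambda_j)$ then passes within $\eta\rho$. Lemma 2.3 gives
$$\dim\ker H_{\exp(E)\lambda_j}\geqslant l_j .$$

Put $h=\exp(E)$ and consider the polynomial $s\mapsto\det H_{h(\lambda-sN)}$, of degree $m$. For small $E$ it retains each multiple root $\kappa_j(\lambda)$ with multiplicity at least $l_j$, and its simple roots remain real. Thus all its roots are real.

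The rational function $s\mapsto\zeta(h(\lambda-sN))$ consequently has no non-real poles. By Eq. (5) it is bounded on the real line, so it is constant. Letting $s\to\infty$ identifies the constant as $\zeta(hN)$. Hence
$$H_{h\lambda}(\zeta(hN),\cdot)=-d_{h\lambda}. \tag{13}$$

Choose a basis of $\mathfrak n$ from the dense open set. Then Eq. (13) holds for all $\lambda\in\mathfrak n$ and all small $E$. Since $G_N$ preserves $\mathfrak n$, it holds for all $h$ near $e$. After multiplication by $\det H_{hN}$ it is analytic in $h$, so it holds whenever $hN\in\Omega$. □

*Proof of Theorem 5.1.* (i) Sufficiency is Theorem 3.2. Suppose a uniform method is given, and define the linear map
$$\Phi_Z:V\to\mathfrak m^*,\qquad\Phi_Z(B)=H_B(Z,\cdot)+d_B .$$
It is onto for small $Z$. By Lemma 5.3 and a dimension count, $\ker\Phi_{\zeta(y)}=\mathfrak n_y$ for $y\in\mathcal O$ near $N$.

Call $B$ *good* if $B\in\Omega$ and every critical point of $\langle B,\cdot\rangle$ on $\mathcal O$ lies in $\Omega$. The set $\mathcal O\setminus\Omega$ is null in $\mathcal O$, so the union of its normal spaces is null in $V$. Thus almost every $B$ is good. Since $d\Psi$ is invertible almost everywhere, Fubini's theorem gives $y$ near $N$ for which almost every element of $\mathfrak c=\mathfrak n_y$ is good.

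Let $B\in\mathfrak c$ be good and let $z$ maximize $\langle B,\cdot\rangle$ on $\mathcal O$. Then $B\in\mathfrak n_z\cap\mathfrak n_y$, and Lemma 5.3 gives $\zeta(z)=\zeta(B)=\zeta(y)$. Hence $\mathfrak n_z\subset\ker\Phi_{\zeta(y)}=\mathfrak c$, and $z$ belongs to the compact set
$$\Gamma=\{z\in\mathcal O:\mathfrak n_z=\mathfrak c\}\subset\mathfrak c .$$
By continuity, $\langle B,\cdot\rangle$ has the same maximum on $\Gamma$ as on $\mathcal O$ for every $B\in\mathfrak c$.

If $B\in\mathfrak c$ is orthogonal to $\Gamma$, apply this to $\pm B$. It follows that $B$ is orthogonal to $\mathcal O$, so $B=0$. Thus $\Gamma$ spans $\mathfrak c$. Each $z\in\Gamma$ satisfies $\mathfrak gz\perp\mathfrak c$, and therefore $\mathfrak g\mathfrak c\perp\mathfrak c$. Translating $y$ to $N$ gives Eq. (6).

(ii) On a product of spheres, the Newton equation of the product metric splits. The normal space of each sphere is a line and the scale of $\lambda$ cancels, so this method is uniform.

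Conversely, suppose a symmetric uniform method exists. By (i) the representation is polar. Dadok (1985) proved that a polar representation of a compact connected group without non-zero fixed vectors has, up to isometry, the same orbits as the representation arising from a Cartan decomposition of a real semisimple Lie algebra. By Remark 2.2 we may pass to that representation. There Eq. (6) says that the centralizer $\mathfrak n$ of $N$ is abelian, so $N$ is regular. By Theorem 4.4 every factor has rank one. The non-zero orbits of such a factor are spheres, and $\mathcal O$ is their product. □

## 6. Some examples

### 6.1. THE EIGENVALUE PROBLEM

Let $A\in\mathbb C^{n\times n}$, $n\geqslant2$, have distinct eigenvalues, and take
$$f_A(g)=\operatorname{Re}\operatorname{tr}(g^{-1}AgN),\qquad N=\operatorname{diag}(1,\dots,n),\qquad g\in SL(n,\mathbb C).$$
The scalar parts of $A$ and $N$ play no role, and $\mathfrak m$ consists of the matrices with zero diagonal.

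Eq. (8) says that $N+[Z,N]$ is a polynomial in $B=g^{-1}Ag$. The $(+)$ step is therefore found by solving for the polynomial $p$ of degree less than $n$ with $p(B)_{ii}=i$, and setting
$$Z_{ij}=\frac{p(B)_{ij}}{j-i},\qquad i\ne j .$$
The constants of Theorem 3.2 can be made explicit in the Frobenius norm.

PROPOSITION 6.1. *Suppose that the columns of $g(I+E)$ are eigenvectors of $A$, where $E\in\mathfrak m$ and $\|E\|\leqslant1/(10n)$. Then the $(+)$ step is defined, and the columns of $g\exp(Z)(I+E')$ are eigenvectors for some $E'\in\mathfrak m$ with $\|E'\|\leqslant3n\|E\|^2$.*

*Proof.* Put $\varepsilon=\|E\|$, $h=I+E$ and $h^{-1}=I+F$, so that $\|F\|\leqslant1.06\varepsilon$. We need a diagonal matrix $D$ with
$$(hDh^{-1})_{ii}=D_i+\sum_{j\ne i}E_{ij}F_{ji}(D_j-D_i)=i .$$
Since $\sum_{i,j}|E_{ij}F_{ji}|\leqslant1.06\varepsilon^2$, this system has a unique solution, which verifies (7). The solution satisfies $\sum_i|D_i-i|\leqslant1.07n\varepsilon^2$. In particular $|D_i-D_j|\leqslant n$.

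The off-diagonal part of $N+[Z,N]=D+[E,D](I+F)$ gives
$$[Z-E,N]=[E,D-N]+\operatorname{off}([E,D]F).$$
Hence $\|Z-E\|\leqslant1.07n\varepsilon^3+1.06n\varepsilon^2\leqslant1.2n\varepsilon^2$, and $\|Z\|\leqslant1.12\varepsilon$.

Using $\|e^Z-I-Z\|\leqslant\|Z\|^2$, we obtain $e^{-Z}h=I+Q$ with $\|Q\|\leqslant2n\varepsilon^2\leqslant0.01$. Take $E'=\operatorname{off}(Q)(I+\operatorname{diag}Q)^{-1}$. □

Neither the eigenvalue gaps nor the conditioning of the eigenvector matrix enters this estimate. If $A$ is real symmetric and $g\in SO(n)$, then $Z$ is skew-symmetric and the iteration stays in $SO(n)$. For $n\geqslant3$, Theorem 4.4 and Proposition 4.6(i) show that neither of the two methods compared by Mahony and Manton (2002) is uniform.

### 6.2. INVARIANT CONNECTIONS

For the same cost, the invariant connections on $SL(n,\mathbb C)/G_N$ correspond to real bilinear maps $\omega:\mathfrak m\times\mathfrak m\to\mathfrak m$ that are equivariant under the diagonal group $G_N$ (Nomizu, 1954).

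THEOREM 6.2. *Let $n\geqslant3$. An invariant connection is uniform if and only if its Newton equations are, up to non-zero constant factors, the $(+)$ equations for some complex diagonal matrix $N'$ with distinct entries.*

*Proof.* Sufficiency follows from Theorem 3.2. For necessity, compare the characters of the complex torus $G_N$. This shows that $\omega$ is complex bilinear and respects weights. Taking $Y$ to be the matrix unit $e_{ji}$, Eq. (2) becomes
$$B_{ij}+(B_{ii}-B_{jj})Z_{ij}+\sum_{k\ne i,j}\bigl(a_{ikj}B_{ik}Z_{kj}-b_{ikj}Z_{ik}B_{kj}\bigr)=0 \tag{14}$$
for certain constants $a_{ikj}$, $b_{ikj}$. The $(+)$ equations for $N'=\operatorname{diag}(\nu_i)$ have
$$a_{ikj}=\frac{\nu_k-\nu_j}{\nu_i-\nu_j},\qquad b_{ikj}=1-a_{ikj}. \tag{15}$$

Suppose the method is uniform. Apply Eq. (10) with $h=I+t(e_{ik}+e_{kj})$ and $\lambda=e_{kk}$. The non-zero entries of $B$ are $B_{kk}=1$, $B_{ik}=t$, $B_{kj}=-t$ and $B_{ij}=-t^2$. The coefficient of $t^2$ in Eq. (14) gives $a_{ikj}+b_{ikj}=1$.

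Next fix $j$ and $s\neq j$. Let $B$ be a rank one projector near $e_{ss}$ whose $j$th row and column vanish and whose other entries are non-zero. The system (14) splits into three blocks, for column $j$ of $Z$, row $j$ of $Z$, and the remaining entries. At $e_{ss}$ these have complex ranks $1$, $1$ and $2(n-2)$. Nearby ranks cannot be smaller, and by Proposition 4.3(i) their sum cannot be larger.

The first two blocks therefore have rank one. With the convention $a_{iij}=1$, their $2\times2$ minors give
$$a_{ikj}a_{klj}=a_{ilj},\qquad(1-a_{ikj})(1-a_{ijk})=1, \tag{16}$$
the first for $i,k,l\ne j$ and the second for distinct $i,k,j$.

Put $\nu_1=0$ and $\nu_k=a_{2k1}$ for $k\geqslant2$. By Eq. (16) these numbers are distinct and $a_{ik1}=\nu_k/\nu_i$. The relation $a_{ikj}a_{kij}=1$ and the second relation in (16) determine $a$ on all orderings of a triple from its value on one. Hence Eq. (15) holds for triples containing $1$. For the remaining triples it follows from $a_{ikj}=a_{i1j}a_{1kj}$. □

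### 6.3. OTHER MATRIX PROBLEMS

The singular value decomposition of real $p\times q$ matrices comes from the Cartan decomposition of $\mathfrak{so}(p,q)$. If $N$ has distinct positive singular values, the $(+)$ method is uniform. For $p\geqslant q\geqslant2$ and $p\geqslant3$, no torsion free method is.

The Rayleigh quotient on a sphere or Grassmann manifold in $\mathbb R^n$, $n\geqslant3$, corresponds to a non-scalar $N$ with a repeated entry. By Proposition 4.6(ii), no connection is uniform for this problem, even at global minima. Thus a uniform Newton method exists for computing all the eigenvectors together, although none exists on the sphere for computing one.

The Procrustes cost $\operatorname{tr}(A^Tg)$ on $SO(n)$, $n\geqslant3$, has $\mathfrak n$ equal to the symmetric matrices, and Eq. (6) fails. By Theorem 5.1 no Newton method is uniform over all its non-degenerate critical points.

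## 7. Conclusions

Connections with the same order of convergence can differ fundamentally in how their region of contraction depends on the data. For polar problems the $(+)$ connection removes the dependence entirely. On compact groups no other linear problem admits a uniform method, and torsion can be dispensed with only on products of spheres. Two questions remain open: the classification of problems on general non-compact groups, and the classification for general compact representations when uniformity is required only at minima.

## References

Armentano, D., Beltrán, C., Bürgisser, P., Cucker, F. and Shub, M. (2018), A stable, polynomial-time algorithm for the eigenpair problem. *Journal of the European Mathematical Society* 20, 1375–1437.

Brockett, R.W. (1991), Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. *Linear Algebra and its Applications* 146, 79–91.

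Chu, M.T. (1992), Numerical methods for inverse singular value problems. *SIAM Journal on Numerical Analysis* 29, 885–903.

Dadok, J. (1985), Polar coordinates induced by actions of compact Lie groups. *Transactions of the American Mathematical Society* 288, 125–137.

Dedieu, J.-P., Priouret, P. and Malajovich, G. (2003), Newton's method on Riemannian manifolds: covariant alpha theory. *IMA Journal of Numerical Analysis* 23, 395–419.

Deuflhard, P. and Heindl, G. (1979), Affine invariant convergence theorems for Newton's method and extensions to related methods. *SIAM Journal on Numerical Analysis* 16, 1–10.

Edelman, A., Arias, T.A. and Smith, S.T. (1998), The geometry of algorithms with orthogonality constraints. *SIAM Journal on Matrix Analysis and Applications* 20, 303–353.

Friedland, S. (1977), Inverse eigenvalue problems. *Linear Algebra and its Applications* 17, 15–51.

Friedland, S., Nocedal, J. and Overton, M.L. (1987), The formulation and analysis of numerical methods for inverse eigenvalue problems. *SIAM Journal on Numerical Analysis* 24, 634–667.

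Gleason, A.M. (1957), Measures on the closed subspaces of a Hilbert space. *Journal of Mathematics and Mechanics* 6, 885–893.

Helgason, S. (1978), *Differential Geometry, Lie Groups, and Symmetric Spaces*. Academic Press, New York.

Helmke, U. and Moore, J.B. (1994), *Optimization and Dynamical Systems*. Springer, London.

Khouja, R., Mourrain, B. and Yakoubsohn, J.-C. (2021), Newton-type methods for simultaneous matrix diagonalization. arXiv:2110.11133.

Kostant, B. and Rallis, S. (1971), Orbits and representations associated with symmetric spaces. *American Journal of Mathematics* 93, 753–809.

Mahony, R.E. (1996), The constrained Newton method on a Lie group and the symmetric eigenvalue problem. *Linear Algebra and its Applications* 248, 67–89.

Mahony, R. and Manton, J.H. (2002), The geometry of the Newton method on non-compact Lie groups. *Journal of Global Optimization* 23, 309–327.

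Manton, J.H. (2015), A framework for generalising the Newton method and other iterative methods from Euclidean space to manifolds. *Numerische Mathematik* 129, 91–125.

Nomizu, K. (1954), Invariant affine connections on homogeneous spaces. *American Journal of Mathematics* 76, 33–65.

Ogita, T. and Aishima, K. (2018), Iterative refinement for symmetric eigenvalue decomposition. *Japan Journal of Industrial and Applied Mathematics* 35, 1007–1035.

Owren, B. and Welfert, B. (2000), The Newton iteration on Lie groups. *BIT* 40, 121–145.

Reckziegel, H. (1979), On the eigenvalues of the shape operator of an isometric immersion into a space of constant curvature. *Mathematische Annalen* 243, 71–82.

Smale, S. (1976), A convergent process of price adjustment and global Newton methods. *Journal of Mathematical Economics* 3, 107–120.

Smith, S.T. (1994), Optimization techniques on Riemannian manifolds. *Fields Institute Communications* 3, 113–136.

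Terao, T. (2026), Iterative refinement for diagonalizable non-Hermitian eigendecompositions. arXiv:2604.02840.
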